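\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent\textbf{Proof. }}{\hspace*{\fill}$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\sc Equilibrium reneging strategies for a clearing queueing system in a general hidden environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Identical customers with a linear reward-cost structure wait at a station for a facility that removes all of them at each visit. The arrivals and the visits form a general stationary input, driven by an environment that nobody observes. A customer sees the queue length when he arrives. He then watches the new arrivals, including those who balk, and the departures of the customers ahead of him, and he may renege at any time. Under a moment condition, we characterize all symmetric equilibria of this game. In each of them, every customer acts as well as if he had watched the station from the moment the present queue was formed. Up to ties, the first customer solves an optimal stopping problem and the others leave when he does. An equilibrium exists when the arrival epochs have densities, in particular when the arrivals are Poisson given the environment and the visits. Although mass abandonments erase the signal carried by the queue length, we prove that every equilibrium with reneging yields at least the welfare of the best admission threshold, and hence of every equilibrium with irrevocable decisions. For a two-state environment we give conditions for uniqueness, and for Poisson arrivals with hyperexponential times between visits we find the equilibrium explicitly.

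\section{Introduction}

Stochastic clearing systems, introduced by Stidham (1974), describe a station where passengers accumulate until a vehicle takes them all away. A passenger at such a station delays nobody. He affects the others only through what they infer from his presence. When the frequency of the visits depends on conditions that cannot be seen, such as the traffic or the weather, the crowd at the station is the main evidence about the remaining wait.

The economic analysis of observable queues goes back to Naor (1969); see Hassin and Haviv (2003) and Hassin (2016). Economou and Manou (2013) brought it to a clearing system in a hidden two-state environment. They found threshold equilibria when a long queue is bad news and reverse-threshold equilibria when it is good news. Manou, Economou and Karaesmen (2014) treated renewal visits, and Logothetis and Economou (2023) compared several information structures for such a station. Related signalling effects in single-server queues are studied by Kerner (2011) and by Avrachenkov and Yechiali (2026). The decision analyzed in these papers is whether to join or to balk.

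A passenger who is unsure about the environment, however, keeps learning after he has joined, and he is free to walk away. This changes the nature of the problem. A strategy is no longer a sequence of joining probabilities, but a stopping time based on the behavior of other customers. Each of them has seen a different part of the past, and has himself learned from customers who may have left. Moreover, nobody knows how many customers have arrived since the last visit. The effect on welfare is also unclear. A customer who reneges saves his own time, but he removes a warning that later customers could have used.

Rational abandonment has been studied for unobservable queues by Mandelbaum and Shimkin (2000) and Haviv and Ritov (2001), and for the observable $M/G/1$ queue by Sherzer and Kerner (2018). Economou, Logothetis and Manou (2022) asked what the option to renege is worth in queues with vacations or failures. Fackrell, Taylor and Wang (2021) gave examples of a feedback queue in which this option makes everyone worse off. The work closest to ours is that of Cripps and Thomas (2019). They consider a discrete-time first-come first-served queue whose server is either permanently good or never serves. They observe that the information of the customers is nested, and they construct equilibria in which later arrivals copy the first in line, so that mass exits occur. These two ideas are theirs. Their model includes congestion, which ours does not. In exchange, we allow a general input and we treat all equilibria of the game. Exit games with a fixed set of players are studied by Rosenberg, Solan and Vieille (2007) and Murto and V\"alim\"aki (2011).

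Our purpose is to remove two restrictions of the model of Economou and Manou (2013) together: the two-state environment and the irrevocability of decisions. We keep identical customers and unlimited capacity. A waiting customer sees every arrival and may react to the departures of the customers ahead of him. The input needs no Markov or renewal structure, only a moment condition. We prove three main results on symmetric equilibria.
\begin{itemize}
\item A strategy is an equilibrium if and only if it remains optimal for a customer who is told everything that has happened since the present queue was formed (Theorem \ref{thm-char}). Every equilibrium is equivalent to one in which the whole queue follows its first member.
\item An equilibrium exists if the arrival epochs have densities (Theorem \ref{thm-exist}).
\item The worst equilibrium with reneging is at least as good for society as the best admission threshold, which is at least as good as the best equilibrium without reneging (Theorem \ref{thm-welfare}).
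\end{itemize}
The first proof combines the imitation principle of social learning (see e.g. Gale and Kariv (2003)) with an induction on the depth of a customer's information. The second uses weak compactness of randomized stopping times, as in Baxter and Chacon (1977), and an absolute continuity argument in the spirit of Milgrom and Weber (1985). The third rests on an exchange of the first and the last customer that recalls the last-come first-served argument of Hassin (1985).

Section 2 describes the game and Section 3 collects some elementary facts. In Section 4 we characterize the equilibria and prove their existence. Section 5 contains the welfare comparison and examples that mark its limits. In Section 6 we apply the theory to Markovian environments, including the alternating one. Section 7 concludes.

\section{The model}

Customers and a transportation facility arrive at a station according to jointly stationary point processes. At each visit the facility serves all present customers at once. Since no customer stays beyond a visit, we need only the law of a typical \emph{cycle}, that is, of the period between two successive visits. A cycle starts at time $0$, has length $L$ and contains $N$ arrivals, at times $0<T_1<\dots<T_N<L$. We put $T_i=\infty$ for $i>N$. The joint law of these variables is arbitrary, subject throughout the paper to
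\begin{equation}\label{moment}
\E[N]>0,\qquad \E[L]<\infty,\qquad \E[N(1+L)]<\infty .
\end{equation}
This covers finite irreducible Markovian environments with positive arrival and visit rates. It also covers Poisson arrivals with independent renewal visits, when $\E[L^2]<\infty$.

Service is worth $R>0$ and waiting costs $C>0$ per time unit. Let
\[
Y(t)=R\,\one\{t\ge L\}-C\min(t,L),\qquad 0\le t\le\infty .
\]
Customer $i$ plans to leave at a time $\tau_i\in[T_i,\infty]$, unless he has been served by then. His net benefit is $Y(\tau_i)-Y(T_i)$. Balking is the choice $\tau_i=T_i$. There are no retrials. Any two values of $Y$ differ by at most $R+CL$, so \eqref{moment} justifies all interchanges of sums, limits and expectations below.

Customer $i$ \emph{finds} the customers $l<i$ with $\tau_l\ge T_i$. He sees their number $n_i$ and their order in the line, and he sees each of them leave. He also sees every later arrival, since a customer has to come to the station in order to inspect the queue. Reactions are immediate and take place in the order of the line. He does not know $i$, $T_i$ or the state of the environment. He randomizes by means of a variable $U_i$, where $U_1,U_2,\dots$ are independent, uniform on $[0,1]$ and independent of the cycle.

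Formally, a \emph{record} is a vector
\[
\xi=(n;\ D_1,\dots,D_n;\ A_1,A_2,\dots;\ u_0,u_1,\dots).
\]
In the record $\xi_i$ of customer $i$ we have $n=n_i$, $A_d=T_{i+d}-T_i$ and $u_d=U_{i+d}$. The $D$'s are the times $\tau_l-T_i$ of the customers that he finds, the oldest first. We put $A_0=0$ and $A_\infty=\infty$. Two records \emph{agree up to $t$} if they coincide after all $D$'s and $A$'s that exceed $t$ are replaced by $\infty$.

\begin{defn}
A \emph{rule} is a measurable function $r(\xi)\in[0,\infty]$ such that $r(\xi')=r(\xi)$ whenever $r(\xi)\le t$ and $\xi'$ agrees with $\xi$ up to $t$. A \emph{strategy} is a rule that does not depend on $u_1,u_2,\dots$.
\end{defn}

Thus a rule is a stopping time. The variables $u_1,u_2,\dots$ are included only as a tool for the proofs. When all customers follow a strategy $s$, the relations $\tau_i=T_i+s(\xi_i)$ define the play recursively. The payoff of a tagged customer who uses $r$ against $s$ is
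\begin{equation}\label{payoff}
\mathcal U(r,s)=\E\sum_{i\le N}\big[Y(T_i+r(\xi_i))-Y(T_i)\big].
\end{equation}
Division by $\E[N]$ gives his expected net benefit in steady state. The strategy $s$ is a (symmetric) \emph{equilibrium} if $\mathcal U(r,s)\le\mathcal U(s,s)$ for every strategy $r$. Its \emph{welfare} is $W(s)=\mathcal U(s,s)$. Division by $\E[L]$ gives the social benefit per time unit.

A strategy does not react to the departures of \emph{later} customers. This is part of the definition of the game. It withholds no information about the input, since these departures are determined by what the customer has seen and by independent randomizations.

\section{The reneging game: Preliminaries}

Fix a strategy $s$. The record of a customer determines that of the next one, through a map that does not depend on his index: $\xi_{i+1}=\Theta\xi_i$ for $i<N$. The map $\Theta$ keeps those entries of $(D_1,\dots,D_n,s(\xi))$ that are at least $A_1$, discards $A_1$ and $u_0$, and subtracts $A_1$ from all times. We write
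\[
s_d=A_d+s\circ\Theta^d,\qquad d\ge0,
\]
with $s_d=\infty$ if $A_d=\infty$. This is the leaving time of the $d$-th later customer, on the clock of the owner of the record.

We say that a measurable set $B$ of records is \emph{decided by $A_d$} if $\xi'\in B$ whenever $\xi\in B$, $A_d(\xi)\le t$ and $\xi'$ agrees with $\xi$ up to $t$.

\begin{lem}\label{lem-rules}
Let $r$ and $r'$ be rules.
\begin{enumerate}
\item[(a)] $r\wedge r'$, $r\vee r'$ and $A_d+r\circ\Theta^d$ are rules.
\item[(b)] If $B$ is decided by $A_d$ and $r,r'\ge A_d$ on $B$, then the function that equals $r$ on $B$ and $r'$ elsewhere is a rule.
\item[(c)] There is a strategy $\tilde r$ such that $\tilde r(\xi_i)$ and $r(\xi_i)$ have the same conditional law, given the cycle and $U_1,\dots,U_{i-1}$. In particular, an equilibrium $s$ satisfies $\mathcal U(r,s)\le W(s)$ for all rules $r$.
\end{enumerate}
\end{lem}

\begin{proof}
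Let $\xi$ and $\xi'$ agree up to $t$. In (a), the first two claims are immediate. The values $s(\xi)$ and $s(\xi')$ are either equal or both larger than $t$. So, if $A_1\le t$, the records $\Theta\xi$ and $\Theta\xi'$ agree up to $t-A_1$. This proves the third claim for $d=1$, and we iterate.

For (b), suppose that the function is at most $t$ at $\xi$. If $\xi\in B$, then $A_d(\xi)\le t$, so $\xi'\in B$ and $r(\xi')=r(\xi)$. If $\xi\notin B$, then $r'(\xi')=r'(\xi)\le t$. In this case $\xi'\notin B$, since otherwise $A_d(\xi')\le t$ and $\xi\in B$.

For (c), generate an independent uniform sequence from the digits of $u_0$, and use it in place of $(u_0,u_1,\dots)$. The other entries of $\xi_i$ depend only on the cycle and on $U_1,\dots,U_{i-1}$.
\end{proof}

A customer who finds nobody is a \emph{leader}. His \emph{group} consists of himself and the customers of the cycle who arrive after him and before the next leader. In general the leader may leave long before his group ends. On the record of a leader, let $M_0$ be the sure event and $S_0=s$. For $d\ge1$ define
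\[
M_d=\{A_d<\infty,\ A_d\le S_{d-1}\},\qquad
S_d=\begin{cases}S_{d-1}\vee s_d&\text{on }M_d,\\ S_{d-1}&\text{elsewhere.}\end{cases}
\]
Then $M_d$ is the event that the $d$-th later customer belongs to the group, and it is decided by $A_d$. The increasing limit $S=\lim_d S_d$ is a rule. It is the time at which the last member of the group plans to leave, and $M_d=\{A_d<\infty,\ A_d\le S\}$.

Finally, we describe the future as it appears to a typical leader. Let $\ell$ denote the time until the next visit, and put
\begin{equation}\label{leader}
\E^0[F(\xi,\ell)]=\E\sum_{i\le N}\one\{n_i=0\}\,F(\xi_i,L-T_i),\qquad
Z(t)=R\,\one\{t\ge\ell\}-C\min(t,\ell).
\end{equation}
The finite measure $\E^0$ depends on $s$. The \emph{leader's problem} is to maximize $\E^0[Z(r)]$ over all rules $r$. Once $\E^0$ is given, it is a problem of a single agent who observes only the arrival process.

\section{The reneging game: Equilibrium strategies}

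\subsection{Characterization}

A member of a group sees neither the beginning of the group nor his own rank in it. He does not even know whether the oldest customer in front of him is the leader. The following theorem shows that, in equilibrium, this ignorance costs him nothing.

\begin{thm}\label{thm-char}
In the clearing system with reneging, the following statements about a strategy $s$ are equivalent.
\begin{enumerate}
\item[(i)] $s$ is an equilibrium.
\item[(ii)] No customer can gain from knowing the record of his leader. That is, for every $d\ge0$ and every rule $r\ge A_d$,
\begin{equation}\label{informed}
\E^0[Z(r)-Z(s_d);M_d]\le0 .
\end{equation}
\item[(iii)] The end $S$ of the group solves the leader's problem, and
\begin{equation}\label{tie}
\E^0[Z(S)-Z(s_d);M_d]=0\qquad\text{for all }d\ge0 .
\end{equation}
\end{enumerate}
\end{thm}

An induction on the rank within the group cannot use the equilibrium condition directly, because that condition only controls an average over the ranks. We use instead an induction that improves the information of all customers simultaneously.

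\medskip
\begin{proof}
(i)$\Rightarrow$(ii). Let $\pi(j)$ be the oldest customer found by $j$, with $\pi(j)=j$ if $j$ is a leader. Every customer $l$ with $\pi(j)<l\le j$ finds $\pi(j)$, so $j$ and $\pi(j)$ belong to the same group. Call a sequence of rules $(r_m)_{m\ge0}$ with $r_m\ge A_m$ a \emph{plan}. When it is used \emph{at depth $k$}, the plan prescribes to customer $j$ the leaving time
\[
\rho_j=T_a+r_{j-a}(\xi_a),\qquad a=\pi^k(j).
\]
The records and the map $\pi$ are always those generated by $s$. We claim that, for every plan and every depth $k$,
\begin{equation}\label{depth}
\E\sum_{j\le N}[Y(\rho_j)-Y(\tau_j)]\le0 .
\end{equation}
For $k=0$ this is Lemma \ref{lem-rules}(c). Assume it for $k$, and let $\rho_j$ be prescribed by a plan $(r_m)$ at depth $k+1$.

Fix $d\ge1$. For $m\ge0$, let $B_m$ be the set of records on which $A_{m+d}<\infty$ and $s_m\ge A_{m+d}$, while $D_1,\dots,D_n,s_0,\dots,s_{m-1}$ are all smaller than $A_{m+d}$. Thus $\xi_a\in B_m$ means that $a+m+d\le N$ and $\pi(a+m+d)=a+m$. The set $B_m$ is decided by $A_{m+d}$. By Lemma \ref{lem-rules}(b), we obtain a new plan by setting
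\[
r'_m=r_{m+d}\ \text{ on }B_m,\qquad r'_m=s_m\ \text{ elsewhere.}
\]
If $\pi(i+d)=i$, then $\pi^{k+1}(i+d)=\pi^k(i)$. Hence, at depth $k$, the new plan prescribes to customer $i$ the time $\rho_{i+d}$ if $i+d\le N$ and $\pi(i+d)=i$, and the time $\tau_i$ otherwise. We apply the induction hypothesis to it and sum over $d\ge1$. Every customer $j$ who is not a leader occurs exactly once as $i+d$, and therefore
\begin{equation}\label{up}
\E\sum_{j\le N:\,n_j>0}[Y(\rho_j)-Y(\tau_{\pi(j)})]\le0 .
\end{equation}
Next, consider the rule that equals $r_0$ if $n=0$ and equals $D_1$ otherwise, so that it copies the oldest customer found. It is not a profitable deviation. Since $\rho_j=T_j+r_0(\xi_j)$ for a leader $j$, this reads
\begin{equation}\label{down}
\E\sum_{j\le N:\,n_j=0}[Y(\rho_j)-Y(\tau_j)]+\E\sum_{j\le N:\,n_j>0}[Y(\tau_{\pi(j)})-Y(\tau_j)]\le0 .
\end{equation}
The sum of \eqref{up} and \eqref{down} is \eqref{depth} at depth $k+1$. This proves the claim.

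Now fix $d\ge0$ and a rule $r\ge A_d$. Let $r_m=s_m$ for $m\ne d$, and let $r_d$ equal $r$ on $\{n=0\}$ and $s_d$ elsewhere. Use this plan at depth $d$. If $a$ is a leader and $a+d$ belongs to his group, then $\pi^d(a+d)=a$, so the plan prescribes $T_a+r(\xi_a)$ to $a+d$. To every other customer $j$ it prescribes $\tau_j$. Thus \eqref{depth} becomes \eqref{informed}.

(ii)$\Rightarrow$(iii). By \eqref{informed} with $d=0$, the rule $S_0$ solves the leader's problem. For $d\ge1$, take $r=A_d\vee(S_{d-1}\wedge s_d)$, which equals $S_{d-1}\wedge s_d$ on $M_d$. The identity $Z(t\vee t')+Z(t\wedge t')=Z(t)+Z(t')$ gives
\[
\E^0[Z(S_d)-Z(S_{d-1})]=\E^0[Z(s_d)-Z(r);M_d]\ge0 .
\]
So every $S_d$ is optimal. A cycle has finitely many customers, hence $S_d=S$ for large $d$, and $S$ is optimal too. Compare $S$ with the rule that equals a given $r\ge A_d$ on $M_d$ and $S$ elsewhere. We obtain
\begin{equation}\label{Sopt}
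\E^0[Z(r)-Z(S);M_d]\le0 .
\end{equation}
Now \eqref{Sopt} with $r=s_d$ and \eqref{informed} with $r=A_d\vee S$ yield \eqref{tie}.

(iii)$\Rightarrow$(i). The optimality of $S$ implies \eqref{Sopt}, which together with \eqref{tie} gives \eqref{informed}. Sort the customers in \eqref{payoff} according to their rank in their group. For every strategy $r$ we get
\[
\mathcal U(r,s)-W(s)=\sum_{d\ge0}\E^0\big[Z(A_d+r\circ\Theta^d)-Z(s_d);M_d\big]\le0 .
\]
Hence $s$ is an equilibrium.
\end{proof}

\begin{defn}
Given a strategy $r$, the \emph{follow-the-leader} strategy $\langle r\rangle$ equals $r$ on $\{n=0\}$ and $D_1$ elsewhere.
\end{defn}

Under $\langle r\rangle$, a customer who finds other customers stays exactly as long as the oldest of them. The whole group is served together or leaves together. The number of customers found matters only through whether it is zero.

\begin{cor}\label{cor-ftl}
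\begin{enumerate}
\item[(a)] $\langle r\rangle$ is an equilibrium if and only if $r$ solves the leader's problem generated by $\langle r\rangle$.
\item[(b)] For every equilibrium $s$ there is a follow-the-leader equilibrium with the same measure $\E^0$, the same joint law of $(S,\ell,A_1,A_2,\dots)$ and the same welfare.
\item[(c)] Let $s$ be an equilibrium whose leader's problem has a unique solution, in the sense that $r\wedge\ell$ is almost everywhere the same for all optimal $r$. Then, almost surely, all members of a group leave the station together with their leader.
\end{enumerate}
\end{cor}

\begin{proof}
Under $\langle r\rangle$ we have $s_d=S=r$ on $M_d$, so (a) follows from Theorem \ref{thm-char}.

For (b), let $\tilde S$ be obtained from $S$ by Lemma \ref{lem-rules}(c). Let $f_j$ be the conditional probability, given the cycle, that $j$ is a leader. Then $f_1=1$ and, for $2\le j\le N$,
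\[
f_j=\sum_{i<j}f_i\,\PP\big(T_{j-1}\le T_i+S(\xi_i)<T_j\ \big|\ \text{cycle},\ n_i=0\big).
\]
This recursion is the same under $s$ and under $\langle\tilde S\rangle$. So $\E^0$ and the stated joint law are the same, and $\langle\tilde S\rangle$ is an equilibrium by (a). By \eqref{tie}, both strategies have welfare $\sum_d\E^0[Z(S)-Z(A_d);M_d]$.

For (c), note that by \eqref{tie} the rule that equals $s_d$ on $M_d$ and $S$ elsewhere is optimal.
\end{proof}

\subsection{Existence}

A leader does not know whether the station is empty because the facility has just left or because the previous group has given up. His prior therefore depends on the rule of the other leaders, and we have to find a fixed point. On $\{N=n\}$, define the gaps $G_i=T_{i+1}-T_i$ for $i<n$, and $G_n=L-T_n$.

\begin{thm}\label{thm-exist}
Suppose that, for each $n\ge1$, the law of $(G_1,\dots,G_n)$ on $\{N=n\}$ has a Lebesgue density $\psi_n$. Then a follow-the-leader equilibrium exists.
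\end{thm}

The hypothesis holds whenever, given the environment and the visits, the arrivals form a Poisson process with a locally integrable rate. The visits may be arbitrary, for example periodic.

\medskip
\begin{proof}
Let a leader use a strategy $r$. Denote by $\phi_k(g_1,\dots,g_k)$ the probability that $r\ge g_1+\dots+g_k$, when the arrivals before that time occur at $g_1,\ g_1+g_2,\ \dots,\ g_1+\dots+g_{k-1}$. Put $\phi_0=1$. Then
\begin{equation}\label{phi}
0\le\phi_k(g_1,\dots,g_k)\le\phi_{k-1}(g_1,\dots,g_{k-1}),\qquad
\phi_k\text{ is nonincreasing in }g_k .
\end{equation}
Let $\mathcal K\subset\prod_{k\ge1}L^\infty((0,\infty)^k)$ be the set of sequences that satisfy \eqref{phi} almost everywhere. It is bounded in each coordinate and is defined by weak$^*$ closed linear inequalities. So it is convex, compact and metrizable in the product of the weak$^*$ topologies.

Every $\phi\in\mathcal K$ comes from a strategy. Indeed, take Borel versions and let $t_k$ be the Lebesgue measure of $\{t>0:\phi_k(g_1,\dots,g_{k-1},t)>u_0\}$. Leave at $A_{k-1}+t_k$ for the first $k$ such that this time is smaller than $A_k$, and never leave if there is no such $k$. Then $r\ge g_1+\dots+g_k$ if and only if $t_j\ge g_j$ for all $j\le k$. By \eqref{phi}, this is equivalent to $\phi_k(g_1,\dots,g_k)>u_0$, outside a null set.

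Suppose that the customers follow the leader and that the leaders use $\phi$. Given the cycle, the probability that customer $i\le N$ is a leader equals
\[
f_i^\phi=\sum_{1=i_0<\dots<i_m=i}\ \prod_{a=1}^m
\big(\phi_{i_a-i_{a-1}-1}-\phi_{i_a-i_{a-1}}\big)\big(G_{i_{a-1}},\dots,G_{i_a-1}\big),
\]
where the first function in each difference ignores the last argument. A leader who uses $\chi\in\mathcal K$, and whose remaining gaps are $g_1,\dots,g_m$, earns on average
\[
\beta_m^\chi(g_1,\dots,g_m)=R\,\chi_m(g_1,\dots,g_m)-C\sum_{k=1}^m\int_0^{g_k}\chi_k(g_1,\dots,g_{k-1},t)\,dt .
\]
The objective of the leader's problem is therefore
\[
\Gamma(\chi,\phi)=\sum_{n\ge1}\sum_{i=1}^n\int \psi_n(g)\,f_i^\phi(g_1,\dots,g_{i-1})\,\beta^\chi_{n-i+1}(g_i,\dots,g_n)\,dg .
\]

We show that $\Gamma$ is jointly continuous. The point is that different leaders look at disjoint sets of gaps. For fixed $n$ and $i$, the integral expands into finitely many terms. Each term is the integral of a product of coordinates of $\phi$ and $\chi$, in pairwise disjoint sets of variables, against one of the kernels $\psi_n(g)$ or $\psi_n(g)\one\{0<t<g_j\}$. These kernels are integrable, since $\E[L]<\infty$. Now, if bounded sequences of functions of disjoint sets of variables converge weak$^*$, then so does their product. This is clear for test functions of product form, and their linear span is dense in $L^1$. Hence each term is continuous. The $n$-th summand is bounded by $\E[N(R+CL);N=n]$, so the series converges uniformly.

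Since $\Gamma$ is also affine in $\chi$, the correspondence $\phi\mapsto\arg\max_\chi\Gamma(\chi,\phi)$ has nonempty convex values and a closed graph. On a nonempty compact convex subset of a locally convex Hausdorff space, such a correspondence has a fixed point (Glicksberg (1952)). Lemma \ref{lem-rules}(c) and Corollary \ref{cor-ftl}(a) complete the proof.
\end{proof}

\section{The value of reneging}

We compare our game with the \emph{irrevocable game} on the same input, which is the almost observable case of Economou and Manou (2013). There, a customer who finds $n$ others joins with probability $\theta_n$ and then stays until he is served. We write $W^{irr}(\theta)$ for the expected total benefit per cycle. Let
\[
X_i=Y(\infty)-Y(T_i),\qquad a_i=\E[X_i],\qquad W_K=\sum_{i\le K}a_i,\quad 0\le K\le\infty .
\]
Note that $X_i=0$ for $i>N$ and that $\sum_i|a_i|<\infty$. The number $W_K$ is the welfare obtained by a planner who imposes the threshold $K$ and forbids reneging. Put $W^*=\max_{0\le K\le\infty}W_K$.

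\begin{thm}\label{thm-welfare}
For every input satisfying \eqref{moment}, every equilibrium $\theta$ of the irrevocable game and every equilibrium $s$ of the game with reneging,
\[
W^{irr}(\theta)\ \le\ W^*\ \le\ W(s).
\]
The second inequality is strict unless some $A_K$, $0\le K\le\infty$, solves the leader's problem of $s$.
\end{thm}

\begin{proof}
In the irrevocable game, $n_1=0$ and $n_{i+1}=n_i+\one\{U_i<\theta_{n_i}\}$. We use this recursion for all $i\ge1$. It defines a nondecreasing sequence that is independent of the cycle. The payoff of $\theta'$ against $\theta$ is thus $\sum_n\theta'_nv_n$, where $v_n=\sum_ia_i\PP(n_i=n)$. In equilibrium, $\theta_n>0$ implies that $\theta_n=1$ or $v_n=0$. In both cases $\theta_nv_n=v_n$. Let $n^*\le\infty$ be the first $n$ with $\theta_n=0$. No larger queue length is reached. If $K$ denotes the number of indices $i$ with $n_i<n^*$, then
\[
W^{irr}(\theta)=\sum_{n<n^*}v_n=\sum_ia_i\PP(n_i<n^*)=\sum_ia_i\PP(K\ge i)=\E[W_K]\le W^* .
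\]

In the game with reneging, fix $K$ and consider the strategy $A_K$: join in any case, and leave when $K$ further customers have arrived. Whatever the others do,
\begin{equation}\label{guarantee}
\mathcal U(A_K,s)=\E\sum_{i\ge1}[Y(T_{i+K})-Y(T_i)]=\E\sum_{i\ge1}(X_i-X_{i+K})=W_K,
\end{equation}
where $X_\infty=0$. An equilibrium is at least as good as this deviation, so $W(s)\ge W^*$. If equality holds, some $A_K$ is a best response to $s$. It then cannot be improved on $\{n=0\}$, so it solves the leader's problem.
\end{proof}

In Case A of Economou and Manou (2013), where a long queue is bad news, the sequence $(a_i)$ changes sign at most once, from positive to negative. Then $W^*=\sum_i\max(a_i,0)$. So, in that case, selfish customers who may renege do at least as well as a planner who uses any admission policy based on the queue length and forbids reneging.

Suppose now that a planner admits the $i$-th arrival of a cycle with probability $\alpha_i$ and forbids reneging. His welfare is $\sum_i\alpha_ia_i$. We can say exactly which of these policies are always matched by the equilibria.

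\begin{prop}\label{prop-sharp}
The inequality $W(s)\ge\sum_i\alpha_ia_i$ holds for all inputs satisfying \eqref{moment}, all $R,C>0$ and all equilibria $s$, if and only if $(\alpha_i)$ is nonincreasing.
\end{prop}

\begin{proof}
If $(\alpha_i)$ is nonincreasing, then $\sum_i\alpha_ia_i$ is an average of the numbers $W_K$, and Theorem \ref{thm-welfare} applies.

Suppose that $\alpha_{k+1}>\alpha_k$. Let $R=2$ and $C=1$. Take a Poisson process of rate $1$ and an independent variable $N$. The first $N$ points are arrivals and the next one is the visit. If $m_i=\sum_{n\ge i}\PP(N\ge n)$, then $a_i=2\PP(N\ge i)-m_i=m_i-2m_{i+1}$. We prescribe $a_k=-\varepsilon$, $a_{k+1}=\varepsilon$ and $a_i=0$ otherwise, and we solve for $(m_i)$ with $m_1=1$. For $\varepsilon=0$ this gives $\PP(N\ge i)=2^{-i}$. For small $\varepsilon>0$ it still gives a probability law with a geometric tail, and $W^*=0$.

Let everybody balk, and let a deviating strategy be described by $\phi$ as in \eqref{phi}. Let $\bar\phi_j$ be the mean of $\phi_j$ under independent standard exponential gaps. Then the mean of $\beta^\phi_m$ is $2\bar\phi_m-\sum_{j\le m}\bar\phi_j$. The strategy $A_K$, with a random $K$ such that $\PP(K\ge j)=\bar\phi_j$, has the same payoff. By \eqref{guarantee} this payoff is at most $0$. So `always balk' is an equilibrium with welfare $0$, whereas $\sum_i\alpha_ia_i=\varepsilon(\alpha_{k+1}-\alpha_k)>0$.
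\end{proof}

\begin{remark}\label{rem-visible}\rm
Theorem \ref{thm-welfare} can fail if balking customers are invisible. Take an alternating environment with arrival rates $(1,9)$, visit rates $(3,1)$ and both switching rates equal to a small $\varepsilon$. Let $R=5$ and $C=7$. Waiting has a positive payoff rate only when state 1 has probability above $1/5$. If all others balk unseen, a customer who joins assigns probability $1/10$ to state 1. This probability evolves by $x'=\varepsilon(1-2x)-2x(1-x)$, and so it never exceeds $1/10$. Hence `always balk' is an equilibrium. On the other hand, as $\varepsilon\to0$, $a_1$ tends to a positive multiple of $\frac14\cdot8-\frac9{10}\cdot2>0$. These parameters fall in Case A of Economou and Manou (2013), where the largest equilibrium threshold of the irrevocable game has welfare $W^*\ge a_1>0$.
\end{remark}

\section{Markovian environments}

\subsection{Constant arrival rate}

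Suppose that the arrivals form a Poisson process of rate $\lambda$, independent of the visits, and that
\begin{equation}\label{hyper}
\PP(L>t)=\sum_{j=1}^m\nu_je^{-\kappa_jt},\qquad m\ge2,\quad \nu_j>0,\quad 0<\kappa_1<\dots<\kappa_m .
\end{equation}
This form arises from every finite, irreducible and reversible environment whose visit rates $\mu_e>0$ are not all equal. Indeed, let $\mathbf Q$ be its generator, $p$ its stationary distribution and $\mathbf H=\mathrm{diag}(\mu_e)-\mathbf Q$. Then $\PP(L>t)$ is proportional to $p\mathbf He^{-\mathbf Ht}\one$. The matrix $\mathbf H$ is self-adjoint and positive definite in $L^2(p)$, and $\one$ is not one of its eigenvectors.

\begin{thm}\label{thm-poisson}
Under the above assumptions, all equilibria have the same outcome. A queue that has not been served within $T$ time units from its formation leaves all at once, and nobody leaves earlier. There are three cases.
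\begin{description}
\item[Case I:] $R/C\le\E[L]$. Then $T=0$ (always balk).
\item[Case II:] $\E[L]<R/C<1/\kappa_1$. Then $T$ is the unique positive root of
\begin{equation}\label{patience}
\sum_{j=1}^m\frac{\nu_j\,(R\kappa_j-C)}{(1+\kappa_j/\lambda)e^{\kappa_jT}-1}=0,
\end{equation}
and the equilibrium welfare is strictly larger than $W^*$.
\item[Case III:] $R/C\ge1/\kappa_1$. Then $T=\infty$ (always join and stay).
\end{description}
\end{thm}

\begin{proof}
We may regard a cycle as having type $j$ with probability $\nu_j$, and then an exponential length of rate $\kappa_j$. Fix a strategy, and let $y_j>0$ be the mean number of leaders in a cycle of type $j$, multiplied by $\nu_j$. The arrivals carry no information about the type. Therefore
\[
\E^0[Z(r)]=\int_0^\infty \PP(r>t\mid\ell>t)\,\gamma(t)\,dt,\qquad
\gamma(t)=\sum_jy_j(R\kappa_j-C)e^{-\kappa_jt}.
\]
The function $e^{Ct/R}\gamma(t)$ is strictly decreasing. So the leader's problem has a unique solution, namely the constant $T=\inf\{t\ge0:\gamma(t)\le0\}$. By Corollary \ref{cor-ftl}, the equilibrium outcomes are those of the strategies $\langle T\rangle$ that reproduce their own $T$ in this way.

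Under $\langle T\rangle$, a cycle of type $j$ has a first leader with probability $\lambda/(\lambda+\kappa_j)$. Each leader is succeeded by another with probability $e^{-\kappa_jT}\lambda/(\lambda+\kappa_j)$. Hence, for finite $T$,
\[
y_je^{-\kappa_jT}=\omega_j(T):=\frac{\nu_j}{(1+\kappa_j/\lambda)e^{\kappa_jT}-1},
\]
and $\gamma(T)$ is the left side of \eqref{patience}. It has the sign of $R\bar\kappa(T)-C$, where $\bar\kappa=\sum_j\kappa_j\omega_j/\sum_j\omega_j$. If $G$ is exponential with rate $\lambda$, then
\[
-\frac{\omega_j'(T)}{\omega_j(T)}=\frac{\kappa_j}{1-\frac{\lambda}{\lambda+\kappa_j}e^{-\kappa_jT}}=\Big(\E\int_0^{T+G}e^{-\kappa_jt}dt\Big)^{-1},
\]
which is strictly increasing in $j$. So $\bar\kappa(T)$ decreases strictly, from $\bar\kappa(0)=1/\E[L]$ to the limit $\kappa_1$. Now $T=0$ reproduces itself if and only if $\bar\kappa(0)\le C/R$. A finite $T>0$ does so if and only if $\bar\kappa(T)=C/R$. The value $T=\infty$ does so if and only if $\gamma>0$ everywhere, that is, $R\kappa_1\ge C$. In Case II no $A_K$ solves the leader's problem, so Theorem \ref{thm-welfare} gives the strict inequality.
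\end{proof}

\begin{remark}\rm
In this setting the equilibrium also does at least as well as a planner who observes the time since the last visit, controls admissions and forbids reneging. Let $a(t)=\E[Y(\infty)-Y(t)]=\sum_j\nu_j(R-C/\kappa_j)e^{-\kappa_jt}$. This function is positive before some $t^*\in[0,\infty]$ and negative after it, so the planner earns at most $\lambda\int_0^{t^*}a(t)\,dt$. A customer guarantees this payoff by waiting exactly $t^*$ time units, since $\mathcal U(t^*,s)=\lambda\int_0^\infty[a(t)-a(t+t^*)]\,dt$.
\end{remark}

\subsection{The alternating environment}

We return to the input of Economou and Manou (2013). The environment $E(t)\in\{1,2\}$ has switching rates $q_{12},q_{21}$ and stationary distribution $p$. In state $e$ the arrival rate is $\lambda_e$ and the visit rate is $\mu_e$. All rates are positive. A waiting customer earns at the mean rate $h_e=R\mu_e-C$ in state $e$. If $h_1$ and $h_2$ do not have opposite signs, then `always stay' or `always balk' is dominant. So we assume that
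\begin{equation}\label{signs}
h_1>0>h_2 .
\end{equation}
Let $h(x)=xh_1+(1-x)h_2$, and let $c\in(0,1)$ be its zero. We also write $h$ for the column vector $(h_1,h_2)$. Put $\mathbf\Lambda=\mathrm{diag}(\lambda_e)$ and, as before, $\mathbf H=\mathrm{diag}(\mu_e)-\mathbf Q$.

Consider a leader who initially assigns probability $x\in(0,1)$ to state 1. As long as the facility has not come, his posterior $(\Pi_t,1-\Pi_t)$ is proportional to $(x,1-x)\Phi_t$. Here $\Phi_t$ is the chronological product of a factor $e^{-(\mathbf\Lambda+\mathbf H)g}$ for each interval of length $g$ without arrivals and a factor $\mathbf\Lambda$ for each arrival. Thus an arrival multiplies the odds of state 1 by $\lambda_1/\lambda_2$. Between arrivals $\Pi'=\delta(\Pi)$, where
\[
\delta(x)=q_{21}(1-x)-q_{12}x-(\lambda_1+\mu_1-\lambda_2-\mu_2)\,x(1-x).
\]
We have $0<\Pi_t<1$. Since $\det\Phi_t>0$, the posterior $\Pi_t$ is strictly increasing in $x$ along every path.

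Let $\E_e$ refer to a start in state $e$. For a row vector $v\ge0$, let $\E_v=v_1\E_1+v_2\E_2$ and
\[
V(v)=\sup_r\E_v[Z(r)]=\sup_r\E_v\int_0^{r\wedge\ell}h_{E(t)}\,dt .
\]
We abbreviate $v=(x,1-x)$ to $x$. The function $V$ is nonnegative, sublinear and Lipschitz continuous. We use the following standard facts of optimal stopping (see Peskir and Shiryaev (2006), Chapter I). The first time at which $V(\Pi_t)=0$ is optimal. No optimal rule stops earlier. If an optimal rule has not stopped by time $t$, then its continuation is almost surely optimal for the prior $\Pi_t$.

\begin{lem}\label{lem-threshold}
Assume \eqref{signs}. On positive vectors, $V(v_1,v_2)$ is nondecreasing in $v_1$. There is $b\in[0,c]$ such that, for $x\in(0,1)$, we have $V(x)>0$ if and only if $x>b$. Moreover, let
\[
r_-=\inf\{t:\Pi_t\le b\},\qquad r_+=\inf\{t:\Pi_t<b\}.
\]
Then $r_-$ is optimal, and every optimal rule $r$ satisfies $r_-\wedge\ell\le r\wedge\ell\le r_+\wedge\ell$ almost surely.
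\end{lem}

\begin{proof}
Let $r$ be optimal for $x\in(0,1)$ and not almost surely zero. We first show that $\E_1[Z(r)]>0$. Put
\[
\eta_e(t)=\frac{x\Phi_t(1,e)}{x\Phi_t(1,e)+(1-x)\Phi_t(2,e)} .
\]
This is the probability that $E(0)=1$, given the observations and $E(t)=e$. Since $\det\Phi_t>0$, we have $\eta_1>\eta_2$. The process $\eta_2$ starts at $0$ and does not jump at arrivals. Between arrivals, $\eta_2'=q_{12}\frac{\Pi}{1-\Pi}(\eta_1-\eta_2)>0$. With $\rho_u=\inf\{t:\eta_2(t)\ge u\}$ we obtain
\begin{align*}
x\,\E_1[Z(r)]&=\E_x\int_0^{r\wedge\ell}\big[\eta_1\Pi_th_1+\eta_2(1-\Pi_t)h_2\big]dt\\
&>\E_x\int_0^{r\wedge\ell}\eta_2\,h(\Pi_t)\,dt=\int_0^1\E_x[Z(r)-Z(r\wedge\rho_u)]\,du\ \ge\ 0 .
\end{align*}
The monotonicity of $V$ follows, since it is trivial at vectors where $V=0$. It also follows that $r$ has a positive payoff for every prior $x'>x$.

Let $b=\inf\{x\in(0,1):V(x)>0\}$. A short wait is profitable when $x>c$, so $b\le c$. By the preceding paragraph and the continuity of $V$, we have $V>0$ on $(b,1)$ and $V=0$ on $(0,b]$, and for $x<b$ the only optimal rule is $0$. Hence an optimal rule almost surely satisfies $\Pi_t\ge b$ at all rational $t<r\wedge\ell$. Since $\Pi$ is right-continuous, $r\wedge\ell\le r_+$. The claims about $r_-$ are among the standard facts above.
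\end{proof}

The level $b$ comes from a problem of a single agent. The strategic interaction enters only through the prior $x$ of a leader. Let $\bar\mu=p_1\mu_1+p_2\mu_2$.

\begin{thm}\label{thm-alt}
In the alternating environment with \eqref{signs}, an equilibrium exists. In every equilibrium, let $x$ be the probability that a leader arrives in state 1, and start $\Pi$ from $x$ at his arrival. Then no member of his group leaves unserved before $r_-$, and none remains after $r_+$. Moreover:
\begin{description}
\item[Case I:] $R\bar\mu\le C$. All equilibria have the same $x$, and hence the same $r_-$ and $r_+$.
\item[Case II:] $R\bar\mu>C$ and $\lambda_1\ge\lambda_2$. All equilibria have the same $x$, we have $x>b$, and $r_-=r_+$. The equilibrium outcome is unique.
\item[Case III:] $R\bar\mu>C$ and $\lambda_1<\lambda_2$. For some values of the parameters there are equilibria with different values of $x$.
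\end{description}
\end{thm}

\begin{proof}
Existence follows from Theorem \ref{thm-exist}. Fix an equilibrium, and let $y_e>0$ be the rate at which leaders arrive in state $e$, so that $x=y_1/(y_1+y_2)$. By the Markov property, $\E^0$ is proportional to $\E_y$. By Theorem \ref{thm-char}, the rule $S$ is optimal for $y$. So is the rule that equals $s_d$ on $M_d$ and $S$ elsewhere. Lemma \ref{lem-threshold} now gives the first assertion.

For a rule $r$, define the row vector $z(v,r)$ by $z_e(v,r)=\PP_v(r<\ell,\ E(r)=e)$. The strong Markov property gives
\begin{equation}\label{dynkin}
\E_v[Z(r)]=(v-z(v,r))\mathbf H^{-1}h,\qquad \E_v[r\wedge\ell]=(v-z(v,r))\mathbf H^{-1}\one .
\end{equation}
Let $\mathbf P=(\mathbf\Lambda+\mathbf H)^{-1}\mathbf\Lambda$. Its $(e,e')$ entry is the probability, starting from $e$, that the next arrival precedes the next visit and occurs in state $e'$. Visits occur in the two states at the rates $\sigma=(p_1\mu_1,p_2\mu_2)=p\mathbf H$. Groups end unserved at the rates $z=z(y,S)$. The leaders are exactly the first arrivals after these events, with no visit in between. Therefore $y=(\sigma+z)\mathbf P$. With $w=y\mathbf\Lambda^{-1}$, this is equivalent to
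\begin{equation}\label{balance}
w+(y-z)\mathbf H^{-1}=p .
\end{equation}
Put $\bar h=ph=R\bar\mu-C$.

Case I: Multiply \eqref{balance} by $h-\bar h\one$, use \eqref{dynkin} and divide by $w_2$. With $\omega=w_1/w_2$ we get
\begin{equation}\label{scalar}
\omega(h_1-\bar h)+(h_2-\bar h)+V(\omega\lambda_1,\lambda_2)+|\bar h|\,\E_{(\omega\lambda_1,\lambda_2)}[S\wedge\ell]=0 .
\end{equation}
Suppose that a second equilibrium, marked by primes, has $x'>x$, that is, $\omega'>\omega$. Its posterior is strictly larger along every path, so $r_+\le r'_-$. Hence $S\wedge\ell\le S'\wedge\ell$ almost surely, from either initial state. In passing to the second equilibrium, the first term of \eqref{scalar} increases strictly and no term decreases. This is a contradiction.

Case II: Multiplying \eqref{balance} by $h$ gives $wh+V(y)=\bar h>0$. If $x\le b$, then $V(y)=0$ and $yh\ge\lambda_2\,wh>0$. This means that $x>c\ge b$, a contradiction. So $x>b$. Note that $\Pi$ has no downward jumps. If $\delta(b)\ge0$, it never reaches $b$. Then $r_-=r_+=\infty$, $z=0$ and $y=\sigma\mathbf P$.

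Let $\delta(b)<0$, so that $b>0$. Then $r_-=r_+$, and the posterior equals $b$ at that time. So $z=\zeta\mathbf b$ for some $\zeta\ge0$, where $\mathbf b=(b,1-b)$. Define the sublinear function
\[
O(v)=V(v)-v\mathbf H^{-1}h=\sup_r\big(-z(v,r)\mathbf H^{-1}h\big).
\]
Since $V(\mathbf b)=0$, the optimality of $S$ gives
\begin{equation}\label{zeta}
O\big((\sigma+\zeta\mathbf b)\mathbf P\big)=\zeta\,O(\mathbf b).
\end{equation}
Starting from the prior $\mathbf b$, wait for the first arrival and then use a rule that is optimal for $\mathbf{bP}$. By \eqref{dynkin} this earns $\mathbf b\mathbf H^{-1}h+O(\mathbf{bP})$. It is not optimal, because $r_+=0$ for the prior $\mathbf b$. Hence $O(\mathbf{bP})<O(\mathbf b)$. If both $\zeta$ and $\zeta'>\zeta$ solved \eqref{zeta}, sublinearity would give
\[
\zeta'O(\mathbf b)\le\zeta\,O(\mathbf b)+(\zeta'-\zeta)\,O(\mathbf{bP})<\zeta'O(\mathbf b).
\]
So $\zeta$ is unique, and so are $y$ and $x$.

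Case III: Take $(\lambda_1,\lambda_2)=(1,3)$, $(\mu_1,\mu_2)=(3,1)$, $q_{12}=q_{21}=\varepsilon\le2/5$, $R=5$ and $C=8$. Then $h(x)=10x-3$ and $\delta(x)=\varepsilon(1-2x)$. A posterior that starts below $1/2$ stays below $1/2$. It increases between arrivals and is at most $1/4$ just after each arrival. The time to the next arrival or visit is exponential with rate $4$ in both states. So, during a gap that begins with $\Pi\le1/4$, waiting at most $t$ time units earns no more than
\[
\int_0^te^{-4u}\big(-\tfrac12+5\varepsilon u\big)\,du\le0 .
\]
Summing over the gaps, we find that $V=0$ on $(0,1/4]$.

Under $\langle0\rangle$ we have $y=p\mathbf\Lambda$ and $x=1/4$, so $\langle0\rangle$ is an equilibrium. Under $\langle A_1\rangle$ we have $z=y\mathbf P$ and $y=\sigma\mathbf P(\mathbf I-\mathbf P^2)^{-1}$. As $\varepsilon\to0$, this vector tends to $(2/5,6/7)$, and $x$ tends to $7/22\in(c,1/2)$. For small $\varepsilon$, the posterior therefore exceeds $c$ until the first arrival and then drops to at most $1/4$. Thus $r_-=A_1$, and $\langle A_1\rangle$ is a second equilibrium.
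\end{proof}

\section{Summary and conclusions}

When decisions are irrevocable, a customer at a clearing station has to interpret the length of the queue, and the form of the equilibrium depends on whether a long queue is good or bad news. When reneging is allowed, this distinction no longer governs the form of the equilibrium. Every equilibrium is equivalent to one in which a newcomer checks only whether somebody is waiting, and then stays as long as the first in line does. The game reduces to one stopping problem with a self-consistent prior. The resulting mass abandonments destroy the record of the past, and yet the welfare never falls below that of the best admission threshold.

We do not claim that these equilibria are socially optimal among all strategies with reneging, since a leader ignores what later groups would learn from his presence. The proofs also use the fact that all waiting customers have the same payoff from waiting further. This fails under heterogeneous rewards or limited capacity, and these cases remain open. Finally, Remark \ref{rem-visible} shows that the welfare guarantee depends on the visibility of balking customers. An operator of a virtual queue may therefore have a reason to display arrivals as well as the queue length.

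\section{Bibliography}

\begin{enumerate}
\item Avrachenkov, K. and Yechiali, U. (2026) Equilibrium joining strategies for queues in two-phase random environment. arXiv:2609.32345.
\item Baxter, J.R. and Chacon, R.V. (1977) Compactness of stopping times. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} \textbf{40}, 169-181.
\item Cripps, M.W. and Thomas, C.D. (2019) Strategic experimentation in queues. \textit{Theoretical Economics} \textbf{14}, 647-708.
\item Economou, A., Logothetis, D. and Manou, A. (2022) The value of reneging for strategic customers in queueing systems with server vacations/failures. \textit{European Journal of Operational Research} \textbf{299}, 960-976.
\item Economou, A. and Manou, A. (2013) Equilibrium balking strategies for a clearing queueing system in alternating environment. \textit{Annals of Operations Research} \textbf{208}, 489-514. arXiv:1112.5555.
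\item Fackrell, M., Taylor, P. and Wang, J. (2021) Strategic customer behavior in an $M/M/1$ feedback queue. arXiv:2102.07644.
\item Gale, D. and Kariv, S. (2003) Bayesian learning in social networks. \textit{Games and Economic Behavior} \textbf{45}, 329-346.
\item Glicksberg, I.L. (1952) A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \textit{Proceedings of the American Mathematical Society} \textbf{3}, 170-174.
\item Hassin, R. (1985) On the optimality of first come last served queues. \textit{Econometrica} \textbf{53}, 201-202.
\item Hassin, R. (2016) \textit{Rational Queueing.} CRC Press, Boca Raton.
\item Hassin, R. and Haviv, M. (2003) \textit{To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems.} Kluwer, Boston.
\item Haviv, M. and Ritov, Y. (2001) Homogeneous customers renege from invisible queues at random times under deteriorating waiting conditions. \textit{Queueing Systems} \textbf{38}, 495-508.
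\item Kerner, Y. (2011) Equilibrium joining probabilities for an $M/G/1$ queue. \textit{Games and Economic Behavior} \textbf{71}, 521-526.
\item Logothetis, D. and Economou, A. (2023) The impact of information on transportation systems with strategic customers. \textit{Production and Operations Management} \textbf{32}, 2189-2206.
\item Mandelbaum, A. and Shimkin, N. (2000) A model for rational abandonments from invisible queues. \textit{Queueing Systems} \textbf{36}, 141-173.
\item Manou, A., Economou, A. and Karaesmen, F. (2014) Strategic customers in a transportation station: When is it optimal to wait? \textit{Operations Research} \textbf{62}, 910-925.
\item Milgrom, P.R. and Weber, R.J. (1985) Distributional strategies for games with incomplete information. \textit{Mathematics of Operations Research} \textbf{10}, 619-632.
\item Murto, P. and V\"alim\"aki, J. (2011) Learning and information aggregation in an exit game. \textit{Review of Economic Studies} \textbf{78}, 1426-1461.
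\item Naor, P. (1969) The regulation of queue size by levying tolls. \textit{Econometrica} \textbf{37}, 15-24.
\item Peskir, G. and Shiryaev, A. (2006) \textit{Optimal Stopping and Free-Boundary Problems.} Birkh\"auser, Basel.
\item Rosenberg, D., Solan, E. and Vieille, N. (2007) Social learning in one-arm bandit problems. \textit{Econometrica} \textbf{75}, 1591-1611.
\item Sherzer, E. and Kerner, Y. (2018) Customers' abandonment strategy in an $M/G/1$ queue. \textit{Queueing Systems} \textbf{90}, 65-87.
\item Stidham, S. Jr. (1974) Stochastic clearing systems. \textit{Stochastic Processes and their Applications} \textbf{2}, 85-113.
\end{enumerate}

\end{document}
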